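\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem*{remark}{Remark}

\newcommand{\mR}{{\mathbb R}}
\newcommand{\mC}{{\mathbb C}}
\newcommand{\mZ}{{\mathbb Z}}
\newcommand{\mS}{{\mathbb S}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\bp}{{\boldsymbol p}}
\newcommand{\As}{{A_{\rm s}}}
\newcommand{\Aa}{{A_{\rm a}}}
\newcommand{\trace}{{\operatorname{tr}}}
\newcommand{\diag}{{\operatorname{diag}}}

\begin{document}

\title{Three covariance matrices determine almost every time-invariant linear system with isotropic noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
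\maketitle

\begin{abstract}
We ask how many exact state covariance matrices are needed to recover a time-invariant linear stochastic system when trajectories, means and lagged covariances are unavailable.
For isotropic noise of unknown positive level the answer is three, in every dimension and for any sampling times.
Outside a null set of system matrices, noise levels and initial covariances, no other system with isotropic noise has the same three covariances.
No stability, symmetry or frequency bound is assumed.
Two covariances, in contrast, are compatible with every noise level and every antisymmetric part of the system matrix.
In dimension at least four, and for almost all systems and sampling times, the time labels can be discarded: the three matrices determine their own order and, up to the unit of time, their spacing and the system.
For unknown diagonal noise in dimension at least three, the smallest number that works for almost every system is four.
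For an individual system matrix satisfying explicit spectral conditions, which may be sparse, and almost every initial covariance, four equally spaced covariances suffice under isotropic noise, and a fifth at a generic time suffices under arbitrary noise.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\bx_t\in\mR^n$ be the zero-mean state of the time-invariant system
\begin{align*}
d\bx_t=A\bx_t\,dt+D^{\frac12}d\bw_t,
\end{align*}
driven by a standard Wiener process $\bw_t$. Its covariance $P_t$ satisfies
\begin{align}\label{eq:lyap}
\dot P_t=AP_t+P_tA'+D.
\end{align}
We observe the \emph{snapshots} $P_{t_0},\ldots,P_{t_k}$ at times $0=t_0<\cdots<t_k$, and we wish to recover $A$ and $D$.

Ning \cite{Ning,Ning0} connected two given covariance matrices by regularizing a time-varying system matrix, with $D=\sigma^2I$ in \cite{Ning}.
He fitted the resulting paths to functional MRI data, with the aim of learning about oscillations and directed connections in brain networks.
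This aim raises a question that comes before the choice of a regularizer: do a few covariance matrices contain that information?
Each snapshot is symmetric, and it carries no record of which state moved where.
Moreover, even complete trajectories sampled on a regular grid generally leave frequencies ambiguous, because of aliasing \cite{Phillips,HansenSargent}.
The same question arises for single-cell data, where measurement destroys the sample \cite{Aalto,Guan24}.
There, the identifiability theorem of \cite{Guan24} uses the marginal distributions at all times, and its hypothesis excludes centered Gaussian initial states.

To state the problem precisely, fix a \emph{noise model}, that is, a $d$-dimensional linear space $\cD$ of symmetric matrices containing a positive definite matrix.
The isotropic model is $\cD=\mR I$.
The parameter $\theta=(A,D,P_0)$ lies in $\Theta=\mR^{n\times n}\times\cD\times\mS^n$, and $\Theta_+$ is the open subset on which $D$ and $P_0$ are positive definite.
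A \emph{competitor} is any $\tilde\theta=(\tilde A,\tilde D,\tilde P_0)\in\Theta$ with $\tilde D$ positive semidefinite.
We say that $\theta\in\Theta_+$ is \emph{determined} by its snapshots if no competitor $\tilde\theta\neq\theta$ has $\tilde P_{t_i}=P_{t_i}$ for all $i$.
It is \emph{determined without time labels} if, whenever a competitor has $\tilde P_{s_i}=P_{t_i}$ for some real $s_0,\ldots,s_k$ in any order, there is a $c>0$ with
\begin{align*}
(\tilde A,\tilde D)=c\,(A,D),\qquad s_i-s_0=t_i/c .
\end{align*}
The factor $c$ is a change of the unit of time, which cannot be avoided.

Our main result, Theorem \ref{thm:three}, is that three snapshots at any prescribed times determine almost every system with isotropic noise.
The uniqueness is global, and competitors may oscillate arbitrarily fast.
For $n\geq4$ and almost all times, the time labels are not needed.
The two statements extend to every noise model with $d\leq n-2$ and $d\leq n-3$, respectively, while three snapshots fail when $d>n$.
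The proof uses the costate equation of \cite{Ning}.
We show that a generic system and any competitor with the same snapshots have the same Lagrange multipliers.
In the presence of noise, this turns the transcendental equations for the competitor into linear ones.

Section \ref{sec:two} shows that two snapshots never suffice.
Section \ref{sec:costate} develops the uniqueness criterion, and Section \ref{sec:three} applies it to three snapshots.
Section \ref{sec:four} treats diagonal noise and individual system matrices.
Examples are given in Section \ref{sec:example}, and Section \ref{sec:discussion} discusses related work and the remaining cases.

We write $\mS^n$ and $\mS^n_{++}$ for the real symmetric and positive definite matrices, and $N=n(n+1)/2$.
A prime denotes transposition without conjugation.
The inner product $\langle X,Y\rangle=\trace(X'Y)$ is summed over the components of a tuple.
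``Almost every'' refers to Lebesgue measure.
We often use that the zero set of a nonzero analytic function on a connected domain is null.

\section{Covariance paths through two snapshots}\label{sec:two}

Write $A=\As+\Aa$ with $\As$ symmetric and $\Aa$ antisymmetric, so that $\Aa$ describes the directed part of the connections. Two snapshots place no restriction on $\Aa$ or on the noise level.

\begin{prop}\label{prop:two}
Let $P_0,P_1\in\mS^n_{++}$ and $\sigma\geq0$, and let $\Aa$ be antisymmetric. There is an $\As\in\mS^n$ such that \eqref{eq:lyap}, with $A=\As+\Aa$ and $D=\sigma^2I$, takes $P_0$ to $P_1$ in unit time. If $\Aa=0$, then $\As$ is unique.
\end{prop}

\begin{proof}
For $s\in[0,1]$ and $A=\As+s\Aa$, define $\psi_s:\mS^n\to\mS^n_{++}$ by
\[
\psi_s(\As)=e^AP_0e^{A'}+\sigma^2\int_0^1e^{At}e^{A't}dt .
\]
If $\bv^*A=\lambda\bv^*$ with $\|\bv\|=1$ and $\rho=\operatorname{Re}\lambda$, then
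\[
\bv^*\psi_s(\As)\bv=e^{2\rho}\,\bv^*P_0\bv+\sigma^2\int_0^1e^{2\rho t}dt .
\]
The right-hand side tends to $0$ as $\rho\to-\infty$ and to $\infty$ as $\rho\to\infty$, uniformly in $\bv$.
Thus the real parts $\rho_j$ of the eigenvalues stay bounded while $\psi_s(\As)$ stays in a compact subset of $\mS^n_{++}$.
Since $\|\As\|_{\rm F}^2-s^2\|\Aa\|_{\rm F}^2=\trace(A^2)\leq\sum_j\rho_j^2$, the family $\psi_s$ is a proper homotopy.

For $s=0$, use the coordinate $F=e^{\As}\in\mS^n_{++}$. Then $\psi_0=FP_0F+\sigma^2g(F)$, where $g(x)=\int_0^1x^{2t}dt$ is increasing.
Take an orthonormal basis in which $F=\diag(f_j)$.
The inner product of $F^{-1}XF^{-1}$ with the derivative of $\psi_0$ in a symmetric direction $X\neq0$ equals
\[
2\,\trace(XF^{-1}XP_0)+\sigma^2\sum_{j,l}g[f_j,f_l]\frac{X_{jl}^2}{f_jf_l}>0,
\]
where $g[\cdot,\cdot]$ is the divided difference.
So $\psi_0$ is a proper local diffeomorphism into a convex open set, and hence a diffeomorphism onto it.
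The degree is invariant under proper homotopy. Therefore $\psi_1$ has degree $\pm1$ and is onto.
\end{proof}

\section{A costate-based criterion for uniqueness}\label{sec:costate}

We treat two settings together.
In the \emph{labeled} setting the times are fixed, and the unknown is $z=\theta\in\cZ=\Theta$.
In the \emph{unlabeled} setting only $t_0=0$ and $t_1>0$ are fixed, and the unknown is $z=(\theta,t_2,\ldots,t_k)\in\cZ=\Theta\times\mR^{k-1}$.
No positivity or ordering is imposed on $\cZ$. In both settings the map
\[
\Phi:\cZ\to(\mS^n)^{k+1},\qquad \Phi(z)=(P_{t_0},\ldots,P_{t_k}),
\]
is real analytic. A tuple $\Lambda=(\Lambda_0,\ldots,\Lambda_k)\in(\mS^n)^{k+1}$ is called a \emph{normal vector} at $z$ if it is orthogonal to the range of $d\Phi_z$.

\subsection{On the normal vectors}

The first step is an analytic form of an argument used for the global rigidity of frameworks \cite{Connelly} and for tensor decompositions \cite{Chiantini}.

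\begin{prop}\label{prop:sard}
For almost every $z\in\cZ$ at which $d\Phi_z$ is injective, every $\tilde z\in\cZ$ with $\Phi(\tilde z)=\Phi(z)$ has the same normal vectors as $z$.
\end{prop}

\begin{proof}
The zero set of a real analytic map is a countable union of analytic submanifolds \cite{BM}.
Decompose $\{(z,\tilde z)\mid\Phi(z)=\Phi(\tilde z)\}$ in this way.
By Sard's theorem, almost every $z$ is a regular value of the projection $(z,\tilde z)\mapsto z$ on all of these submanifolds.
Take such a $z$ and any $\tilde z$ with the same image.
Every vector $\xi$ at $z$ lifts to a vector $(\xi,\tilde\xi)$ tangent to a submanifold through $(z,\tilde z)$, and then $d\Phi_z\xi=d\Phi_{\tilde z}\tilde\xi$.
So the range of $d\Phi_z$ is contained in that of $d\Phi_{\tilde z}$.
If the first range has dimension $\dim\cZ$, the two are equal.
\end{proof}

A variation $\xi$ of $z$ consists of variations $(B,E,Y)$ of $(A,D,P_0)$ and, in the unlabeled setting, variations of $t_2,\ldots,t_k$.
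The snapshots are defined for every $D\in\mS^n$, so $d\Phi_z$ extends to a linear map $K_z$ in which $E$ ranges over all of $\mS^n$.
For a normal vector $\Lambda$, only $E$ contributes to $\langle\Lambda,K_z\xi\rangle$.
From $P_t=e^{At}P_0e^{A't}+\int_0^te^{As}De^{A's}ds$ we get
\begin{align}\label{eq:W}
\langle\Lambda,K_z\xi\rangle=\langle W,E\rangle,\qquad W=\sum_{i=0}^k\int_0^{t_i}e^{A's}\Lambda_ie^{As}ds\in\cD^\perp .
\end{align}

\begin{prop}\label{prop:identities}
Every normal vector at any $z\in\cZ$ satisfies
\begin{align}
\textstyle\sum_iP_{t_i}\Lambda_i&=DW,\label{eq:id1}\\
\textstyle\sum_i\Lambda_i&=-(A'W+WA),\label{eq:id2}\\
\textstyle\sum_it_i\langle\Lambda_i,AP_{t_i}+P_{t_i}A'+D\rangle&=0.\label{eq:id3}
\end{align}
\end{prop}

\begin{proof}
Each identity comes from a symmetry of \eqref{eq:lyap}.
For $T=e^{\varepsilon X}$ with $X\in\mR^{n\times n}$, the path $TP_tT'$ solves \eqref{eq:lyap} with coefficients $(TAT^{-1},TDT')$.
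Differentiating at $\varepsilon=0$ and using \eqref{eq:W} gives
\[
\textstyle\sum_i\langle\Lambda_i,XP_{t_i}+P_{t_i}X'\rangle=\langle W,XD+DX'\rangle .
\]
As $X$ is arbitrary, \eqref{eq:id1} follows.
For $X\in\mS^n$, the path $P_t+\varepsilon X$ has coefficients $(A,D-\varepsilon(AX+XA'))$.
Hence $\sum_i\langle\Lambda_i,X\rangle=-\langle W,AX+XA'\rangle$, which is \eqref{eq:id2}.
Finally, $P_{ct}$ has the parameter $(cA,cD,P_0)\in\Theta$. So $(t_i\dot P_{t_i})_i$ lies in the range of $d\Phi_z$, which gives \eqref{eq:id3}.
\end{proof}

For increasing times, $W$ is the integral over $[0,t_k]$ of the costate $\Pi_t=\sum_{t_i>t}e^{A'(t_i-t)}\Lambda_ie^{A(t_i-t)}$.
Between sampling times this costate solves $\dot\Pi_t=-\Pi_tA-A'\Pi_t$, as in \cite{Ning}.
Identity \eqref{eq:id1} is an integrated counterpart of the relation $\frac{d}{dt}(P_t\Pi_t)=\sigma^2\Pi_t$, which holds along the Fisher-Rao based paths of that paper.

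\subsection{The criterion}

The left-hand sides of \eqref{eq:id1} and \eqref{eq:id2} involve only the snapshots and the normal vector.
Thus, if $z$ and $\tilde z$ have the same snapshots and a common normal vector, then
\begin{align}\label{eq:key}
DW=\tilde D\tilde W,\qquad A'W+WA=\tilde A'\tilde W+\tilde W\tilde A .
\end{align}
These equations force uniqueness once there are enough matrices $W$.
Let $n\geq2$ and $D\neq0$. We call a subspace $\cW\subset\mS^n$ \emph{rigid} for $D$ if
\begin{itemize}
\item[(R1)] the only $X\in\mR^{n\times n}$ with $X'W+WX=0$ for all $W\in\cW$ is $X=0$;
\item[(R2)] the only $X\in\mS^n$ with $DWX=XWD$ for all $W\in\cW$ are the multiples of $D$.
\end{itemize}

Let $K$ be any linear map with the same domain and target as $K_z$, and let $K^\circ$ be its restriction to variations with $E\in\cD$.
Each $\Lambda$ orthogonal to the range of $K^\circ$ defines a matrix $W\in\cD^\perp$ through $\langle\Lambda,K\xi\rangle=\langle W,E\rangle$.
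These matrices form a subspace $\cW(K)$.
We call $K$ \emph{regular} if $K^\circ$ is injective and $\cW(K)$ is rigid for $D$.

\begin{prop}\label{prop:criterion}
Suppose that $K_z$ is regular for almost every $z$ with $\theta\in\Theta_+$ and increasing times.
Then, for almost every such $z$, the parameter $\theta$ is determined in the labeled setting, and determined without time labels in the unlabeled setting.
\end{prop}

\begin{proof}
First, $t\mapsto P_t$ is injective on $\mR$ for almost every $\theta$.
Indeed, $P_a=P_b$ implies $\dot P_a=\dot P_b$, while $\dot P_t=e^{At}\dot P_0e^{A't}$.
If $a\neq b$, then either $\dot P_0=0$ or $\operatorname{Re}(\lambda_j+\lambda_l)=0$ for some eigenvalues $\lambda_j,\lambda_l$ of $A$.
The first condition defines a null set. So does the second, since it holds at only finitely many points of each line $A+\mR I$.

Now take a $z$ with an injective path, for which $K_z$ is regular and Proposition \ref{prop:sard} applies.
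Let $\tilde z\in\cZ$ satisfy $\Phi(\tilde z)=\Phi(z)$.
For every $W\in\cW(K_z)$ there is a symmetric $\tilde W$ satisfying \eqref{eq:key}.
The matrix $DW\tilde D=\tilde D\tilde W\tilde D$ is symmetric, so (R2) gives $\tilde D=cD$.
Therefore $W=c\tilde W$, and $c\neq0$ because a rigid subspace is nonzero.
By the second equation in \eqref{eq:key}, $X=A-\tilde A/c$ satisfies $X'W+WX=0$ for all $W\in\cW(K_z)$.
So $\tilde A=cA$ by (R1), and $\tilde P_t=P_{ct}$.
Injectivity of the path gives $c=1$ from the snapshot at $t_1$, and then equality of the remaining times.
Thus $\tilde z=z$, which settles the labeled setting.

In the unlabeled setting, let a competitor pass through the snapshots at times $s_0,\ldots,s_k$.
Then $\kappa=(s_1-s_0)/t_1$ is nonzero, since $P_{t_1}\neq P_0$.
The path $t\mapsto\tilde P_{s_0+\kappa t}$ with the times $(s_i-s_0)/\kappa$ defines a point of $\cZ$ with image $\Phi(z)$, and this point must be $z$.
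Hence $\kappa(\tilde A,\tilde D)=(A,D)$ and $s_i-s_0=\kappa t_i$.
Since $\tilde D$ is positive semidefinite, $\kappa>0$.
\end{proof}

\subsection{The short-window limit}

Regularity can be checked at a single parameter, in the limit where the sampling times merge.
Let $k\in\{2,3\}$. Given $\theta$, write
\[
P=P_0,\qquad R=\dot P_0=AP+PA'+D,\qquad H=\ddot P_0=AR+RA' .
\]
For $k=3$, define
\begin{align}\label{eq:L}
L_\theta\,\xi=\big(Y,\;\,BP+PB'+E,\;\,BR+RB'+2\alpha R,\;\,BH+HB'+4\alpha H+6\beta R\big).
\end{align}
For $k=2$, omit the last component and $\beta$.
The scalars $\alpha,\beta$ play the role of the variations of the times, and they are absent in the labeled setting.

\begin{prop}\label{prop:window}
If $L_\theta$ is regular for one $\theta\in\Theta_+$, then, for any fixed increasing times, $K_z$ is regular for almost every $\theta$.
\end{prop}

\begin{proof}
We first show that regularity of $K$ is the nonvanishing of a polynomial in the entries of $K$ and $D$.
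In orthonormal coordinates, put $M=(K^\circ)'K^\circ$ and
\begin{align}\label{eq:Gamma}
\Gamma=\det(M)\,I-K^\circ\operatorname{adj}(M)(K^\circ)' .
\end{align}
The map $K^\circ$ is injective exactly when $\det M\neq0$, and then the columns of $\Gamma$ span the orthogonal complement of its range.
They give a spanning set of $\cW(K)$ that is polynomial in $K$.
Conditions (R1) and (R2) say that two matrices built from this set and $D$ have ranks at least $n^2$ and $N-1$.
The required polynomial is $\det M$ times the two sums of squares of the corresponding minors.
So regularity is an open condition. Since $K_z$ is analytic in $\theta$, it remains to find one $\theta$ for which $K_z$ is regular.

For $h>0$, let $\theta_h=(hA,hD,P_0)$. Its snapshots are the values $P_{ht_i}$ on the path of $\theta$.
Apply to them the invertible linear map that forms the scaled divided differences $r!\,P[ht_0,\ldots,ht_r]$, $r=0,\ldots,k$.
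These are analytic in $(h,\theta)$, also at $h=0$ and for all $D\in\mS^n$. At $h=0$ they equal the derivatives $P_0^{(r)}$.
In the unlabeled setting, the variations of $t_2,\ldots,t_k$ span the same space as the samples at $s=ht_i$ of the functions
\[
s\mapsto(s-ht_0)\cdots(s-ht_{r-1})\,\dot P_s,\qquad r=2,\ldots,k .
\]
We use these as the basis of that space. Their scaled divided differences converge to the derivatives of $s^r\dot P_s$ at $0$.

Next, apply the invertible triangular map
\begin{align}\label{eq:triangular}
(X_0,\ldots,X_k)\mapsto\big(X_0,\,(X_r-AX_{r-1}-X_{r-1}A')_{r=1}^k\big).
\end{align}
Differentiating $P_0^{(1)}=AP+PA'+D$ and $P_0^{(r+1)}=AP_0^{(r)}+P_0^{(r)}A'$ for $r\geq1$ shows that, at $h=0$, the variation $(B,E,Y)$ is sent to the corresponding terms of \eqref{eq:L}.
The derivatives of $s^2\dot P_s$ and $s^3\dot P_s$ at $0$ are $(0,0,2R,6H)$ and $(0,0,0,6R)$. They are sent to the terms in $\alpha$ and $\beta$.

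These changes of coordinates preserve regularity, and so does the rescaling of $B$, $E$ and $D$ by $h$.
After these operations, the differential at $\theta_h$ converges to $L_\theta$ as $h\to0$.
Hence it is regular for small $h>0$.
\end{proof}

\section{Covariance paths through three snapshots}\label{sec:three}

\begin{thm}\label{thm:three}
Consider three snapshots and a noise model of dimension $d$.
\begin{itemize}
\item[(a)] Suppose that the noise is isotropic and $n\geq1$, or that $d\leq n-2$. For any $0<t_1<t_2$, almost every $\theta\in\Theta_+$ is determined.
\item[(b)] Suppose that $d\leq n-3$, as is the case for isotropic noise and $n\geq4$. For any $t_1>0$ and almost every $(\theta,t_2)\in\Theta_+\times(t_1,\infty)$, the parameter $\theta$ is determined without time labels.
\item[(c)] Suppose that $d>n$. For any $0<t_1<t_2$, almost every $\theta\in\Theta_+$ fails to be determined.
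\end{itemize}
\end{thm}

\begin{proof}
\emph{The general case of (a) and (b).}
Put $m=d$ in the labeled setting and $m=d+1$ in the unlabeled setting, and assume $m\leq n-2$.
By Propositions \ref{prop:criterion} and \ref{prop:window}, with Fubini's theorem for (b), it suffices to exhibit one regular $L_\theta$.

Fix a positive definite $D\in\cD$ and a basis $E_1,\ldots,E_d$ of $\cD$.
For $\bu\in\mR^n$, let $\bp(\bu)\in\mR^m$ have the entries $\bu'E_1\bu,\ldots,\bu'E_d\bu$, followed by $1$ in the unlabeled setting.
These entries are linearly independent polynomials.
We can therefore choose $U=[\bu_1,\ldots,\bu_n]$ such that $U$ is invertible, all $\bu_j'D\bu_l$ are nonzero, and any $m$ of the vectors $\bp(\bu_j)$ are linearly independent.
Indeed, each requirement excludes only the zero set of a nonzero polynomial.
Take distinct nonzero $q_1,\ldots,q_n$, and define $P$, $R$ and $A$ by
\begin{align}\label{eq:basis}
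U'PU=I,\qquad U'RU=\diag(q_j),\qquad A=\tfrac12(R-D)P^{-1}.
\end{align}
Then $\theta=(A,D,P)\in\Theta_+$ and $\dot P_0=R$.

By \eqref{eq:L}, the vectors orthogonal to the range of $L_\theta^\circ$ are the triples $(0,W,Z)$ with
\begin{align}\label{eq:normal}
PW+RZ=0,\qquad W\in\cD^\perp,
\end{align}
and also $\langle Z,R\rangle=0$ in the unlabeled setting.
Their components $W$ make up $\cW(L_\theta)$.
Writing $W=U\hat WU'$ and $Z=U\hat ZU'$ turns the first equation into $\hat W=-\diag(q_j)\hat Z$.
Both $\hat W$ and $\hat Z$ are symmetric and the $q_j$ are distinct, so both are diagonal. Hence the solutions are
\begin{align}\label{eq:c}
W=\sum_jc_j\bu_j\bu_j',\qquad Z=-\sum_j\frac{c_j}{q_j}\bu_j\bu_j',\qquad\mbox{with }\sum_jc_j\,\bp(\bu_j)=0 .
\end{align}
They form a space of dimension $n-m=3N-(n^2+N+m)$.
This is the dimension of the target minus that of the domain, so $L_\theta^\circ$ is injective.
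Moreover, any two coefficients $c_j,c_l$ in \eqref{eq:c} can be prescribed freely, because the remaining $n-2\geq m$ vectors span $\mR^m$.

To check (R1), put $\hat X=U'X(U')^{-1}$.
The equation $X'W+WX=0$ becomes $c_j\hat X_{jl}+c_l\hat X_{lj}=0$ for all $j,l$.
Since $c_j$ and $c_l$ are free, $\hat X=0$.

To check (R2), put $C=XD^{-1}$ and $\hat C=U'C(U')^{-1}$.
The equation $DWX=XWD$ says $WC=C'W$, that is, $c_j\hat C_{jl}=c_l\hat C_{lj}$.
Thus $\hat C=\diag(\gamma_j)$.
The matrix $U'XU=\hat C\,U'DU$ is symmetric, so $(\gamma_j-\gamma_l)\,\bu_j'D\bu_l=0$.
All the $\gamma_j$ are therefore equal, and $X$ is a multiple of $D$.
This proves that $L_\theta$ is regular.

\emph{The planar case of (a).}
Let $n=2$ and $\cD=\mR I$, and let $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.
When $d\Phi_\theta$ is injective, the normal vectors form a line. For a normal vector $\Lambda$, define
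\[
\chi(\Lambda)=\sum_it_i\langle\Lambda_i,XP_{t_i}+P_{t_i}X'\rangle,\qquad X=JW .
\]
We claim that, for almost every $\theta$, the map $d\Phi_\theta$ is injective and $\chi(\Lambda)\neq0$ for $\Lambda\neq0$.
This is the nonvanishing of an analytic function, namely $\det M$ times the sum of $\chi^2$ over the columns of \eqref{eq:Gamma}.
As in the proof of Proposition \ref{prop:window}, it is enough to check the limit $h=0$ at one point. Take
\[
P=D=I,\qquad A=\begin{bmatrix}0&1\\-1&1\end{bmatrix},\qquad\mbox{so that } R=\diag(1,3).
\]
The solutions of \eqref{eq:normal} are the multiples of $W=\diag(1,-1)$, $Z=\diag(-1,\frac13)$, so $L_\theta^\circ$ is injective.
Here $X=-\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$.
The map \eqref{eq:triangular} sends the derivatives of $s(XP_s+P_sX')$ at $s=0$ to
\[
\big(0,\;2X,\;2(XR+RX)-2(AX+XA')\big).
\]
Its inner product with $(0,W,Z)$ is $-4\,\trace(ZAX)=-\frac{16}{3}\neq0$, and the claim follows.

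Now take $\theta\in\Theta_+$ satisfying the claim and Proposition \ref{prop:sard}, with an injective path.
Let $\Phi(\tilde\theta)=\Phi(\theta)$ and write $\tilde D=cD$.
For $\Lambda\neq0$, the matrix $W$ is nonzero because $\chi(\Lambda)\neq0$. It is symmetric and traceless, hence invertible.
By \eqref{eq:key}, $c\neq0$ and $W(\tilde A/c-A)$ is antisymmetric.
So $\tilde A/c-A=\gamma JW$ for a scalar $\gamma$.
Divide \eqref{eq:id3} for $\tilde\theta$ by $c$ and subtract \eqref{eq:id3} for $\theta$. This gives $\gamma\chi(\Lambda)=0$.
Thus $\tilde A=cA$, and injectivity of the path gives $c=1$.

\emph{The scalar case of (a).}
For $n=1$ we have $P_t-P_0=\dot P_0\int_0^te^{2As}ds$.
If $\dot P_0\neq0$, the ratio $(P_{t_2}-P_{t_1})/(P_{t_1}-P_0)$ is a strictly increasing function of $A$ alone.
It determines $A$, and then the snapshots determine $\dot P_0$ and $D$.

\emph{Part (c).}
Here $\dim\Theta=n^2+d+N>3N$.
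The rank of $d\Phi$ is maximal, and thus locally constant, on an open set of full measure.
By the constant rank theorem, each point of this set lies on a fiber of positive dimension.
\end{proof}

\begin{remark}
For $n\geq2$, the proof of (a) also shows that $d\Phi_\theta$ is injective for almost every $\theta$.
Together with uniqueness, this gives $\|\tilde\theta-\theta\|\leq C\|\Phi(\tilde\theta)-\Phi(\theta)\|$ on any compact set of competitors containing $\theta$.
The error of a least-squares fit over that set is then at most $2C$ times the error in the sample covariances.
The constant $C$ depends on $\theta$, the times and the set.
\end{remark}

\section{Covariance paths through four or five snapshots}\label{sec:four}

\subsection{Diagonal noise}

Network models of functional MRI data often give each node its own noise level \cite{Gilson}.
In this case $d=n$, and three snapshots provide exactly as many equations as there are unknowns.

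\begin{thm}\label{thm:diagonal}
Let $n\geq3$, and let $\cD$ consist of the diagonal matrices.
Four snapshots at any increasing times determine almost every $\theta\in\Theta_+$.
For any $t_1>0$ and almost every $(\theta,t_2,t_3)$, they do so without time labels.
For any three times, there is a nonempty open subset of $\Theta_+$ on which no parameter is determined.
\end{thm}

\begin{proof}
Take $P=D=I$ and $A=\diag(1,\ldots,n)$. Then $R$ and $H$ are diagonal, with $R_{jj}>0$ and $H_{jj}=2jR_{jj}$.
We show that $L_\theta$ in \eqref{eq:L} is injective even when $E$ ranges over $\mS^n$.
If $L_\theta\xi=0$, then $Y=0$, and $C=B+\alpha I$ satisfies
\[
CR+RC'=0,\qquad CH+HC'+2\alpha H+6\beta R=0 .
\]
The off-diagonal entries give $C_{jl}=0$ for $j\neq l$, since the ratios $H_{jj}/R_{jj}$ are distinct.
The diagonal entries give $C_{jj}=0$ and $4j\alpha+6\beta=0$ for every $j$.
Hence $\alpha=\beta=0$, $B=0$ and $E=0$.

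The adjoint of $L_\theta$ is therefore onto, so $\cW(L_\theta)=\cD^\perp$.
This space is spanned by the matrices $W_{jl}$, $j\neq l$, that have ones at $(j,l)$ and $(l,j)$ and zeros elsewhere.
If $W_{jl}X$ is antisymmetric, then $X_{jl}=X_{lj}=0$ and $X_{jj}+X_{ll}=0$. Since $n\geq3$, (R1) follows.
For $n\geq3$ the $W_{jl}$ generate the full matrix algebra, so a matrix commuting with all of them is scalar. This is (R2).
Propositions \ref{prop:criterion} and \ref{prop:window} now give the first two statements.

For three snapshots, let $\theta_0=(0,I,P_0)$, where $P_0$ is diagonal with distinct positive entries.
The variation of the path at $\theta_0$ is
\[
Y+t\,(BP_0+P_0B'+E)+\tfrac12t^2(B+B').
\]
If it vanishes at three times, then $Y=0$, $B$ is antisymmetric and $BP_0-P_0B+E=0$. For diagonal $E$ this forces $B=E=0$.
As $\dim\Theta=3N$, the map $\Phi$ takes a bounded open neighborhood $\mathcal U\subset\Theta_+$ of $\theta_0$ onto an open set.
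Let $J$ generate the rotations of the first coordinate plane. The path of $\theta_\omega=(\omega J,I,P_0)$ is $e^{\omega Jt}P_0e^{-\omega Jt}+tI$.
By Dirichlet's approximation theorem, there are arbitrarily large $\omega$ for which $\omega t_1$ and $\omega t_2$ are both arbitrarily close to $2\pi\mZ$.
For a suitable $\omega$, we have $\Phi(\theta_\omega)\in\Phi(\mathcal U)$ and $\theta_\omega\notin\overline{\mathcal U}$.
Both properties persist near $\theta_\omega$, which proves the last statement.
\end{proof}

\subsection{Individual system matrices}

Sparse matrices form a null set, so the preceding theorems do not cover them.
In the next result, $A$ and $D$ are fixed and the competitors are still arbitrary.

\begin{thm}\label{thm:fixed}
Let $n\geq2$, $h>0$ and $D\in\mS^n_{++}$. Let $A$ have eigenvalues $\lambda_j$ and left eigenvectors $\bv_j\in\mC^n$, with $\bv_j'A=\lambda_j\bv_j'$.
Put $\mu_j=e^{h\lambda_j}$. Assume that the $\mu_j^2$ are distinct and that $\mu_j^2\mu_l^2\neq1$ for all $j,l$.
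Then the following hold for almost every $P_0\in\mS^n_{++}$.
\begin{itemize}
\item[(a)] In the model $\cD=\mS^n$, the snapshots at $0,h,2h,3h,t_4$ determine $\theta$ for all but countably many $t_4>3h$.
\item[(b)] Suppose also that $D=\sigma^2I$, that $\bv_j'\bv_j\neq0$ for all $j$, and that $(\lambda_1,\ldots,\lambda_n)$ is not a complex multiple of an integer vector. Then the snapshots at $0,h,2h,3h$ determine $\theta$ in the isotropic model.
\end{itemize}
\end{thm}

\begin{proof}
We allow $P_0$ to be complex symmetric.
Let $F=e^{hA}$, and let $S$ be the solution of $AS+SA'+D=0$. Then $P_{rh}-S=F^r(P_0-S)(F')^r$.
The increments $\Delta_r=P_{(r+1)h}-P_{rh}$ satisfy $\Delta_{r+1}=F\Delta_rF'$.
A competitor with the same four snapshots satisfies this relation for $r=0,1$ with $\tilde F=e^{h\tilde A}$. So $G=F^{-1}\tilde F$ obeys
\begin{align}\label{eq:G}
G\Delta_0G'=\Delta_0,\qquad G\Delta_1G'=\Delta_1 .
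\end{align}
Suppose that $\Delta_0$ is invertible and that $C=\Delta_1\Delta_0^{-1}$ has distinct eigenvalues.
By \eqref{eq:G}, $G$ commutes with $C$ and is thus a polynomial in $C$.
Since $C\Delta_0=\Delta_0C'$, we get $G\Delta_0=\Delta_0G'$ and hence $G^2=I$.
Therefore $G$ is one of the $2^n$ signed sums of the spectral projectors of $C$.

Let $\cO$ be the set of $P_0$ for which the above supposition holds and each of the $2^n$ matrices $FG$ has distinct eigenvalues $\tilde\mu_j$ with $\tilde\mu_j\tilde\mu_l\neq1$ for all $j,l$.
Write $A=T\diag(\lambda_j)T^{-1}$ and put $P_0^\star=S+TT'$. At $P_0^\star$,
\[
\Delta_0=T\diag(\mu_j^2-1)T',\qquad C=F^2,\qquad FG=T\diag(\pm\mu_j)T^{-1},
\]
so $P_0^\star\in\cO$.
The conditions on $FG$ are the nonvanishing of a single holomorphic function, obtained by taking a product over the $2^n$ choices of signs.
Thus $\cO$ arises from a complex vector space by removing zero sets of nonzero holomorphic functions.
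It is connected and contains almost every real $P_0$.

An invertible matrix with distinct eigenvalues has countably many logarithms, and they depend holomorphically on it.
Hence the pairs $(P_0,\tilde A)$ with $P_0\in\cO$ and $e^{h\tilde A}$ equal to one of the matrices $FG$ form a covering space of $\cO$ with countably many sheets.
On this space, the equations
\begin{align}\label{eq:tildeD}
\tilde S-\tilde F\tilde S\tilde F'=P_h-\tilde FP_0\tilde F',\qquad\tilde D=-(\tilde A\tilde S+\tilde S\tilde A')
\end{align}
define $\tilde S$ and $\tilde D$ uniquely and holomorphically.
The noise covariance of any competitor with the same four snapshots is given by \eqref{eq:tildeD}.
So there are at most countably many such competitors for each $P_0\in\cO$.

For (a), suppose that one of them has $\tilde P_t=P_t$ for all $t$.
Then $B=\tilde A-A$ makes $BP_t+P_tB'$ constant, so $B\Delta_r+\Delta_rB'=0$.
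All the matrices $e^{sB}$ then solve \eqref{eq:G}, which has finitely many solutions. Hence $B=0$ and $\tilde D=D$.
By analyticity, each of the other competitors satisfies $\tilde P_t=P_t$ for only countably many $t$. This proves (a).

For (b), the sheet $\tilde A=A$ is a connected component of the covering space.
Every other component contains a point over $P_0^\star$.
At that point $\tilde S=S$ and $\tilde A=T\diag(\tilde\lambda_j)T^{-1}$, where $\tilde\lambda_j=\lambda_j+{\rm i}\pi\nu_j/h$ for a nonzero integer vector $(\nu_j)$. Consequently,
\[
\bv_j'\tilde D\bv_j=-2\tilde\lambda_j\,\bv_j'S\bv_j=\frac{\tilde\lambda_j}{\lambda_j}\,\sigma^2\,\bv_j'\bv_j .
\]
If $\tilde D=c\sigma^2I$ there, then $(c-1)\lambda_j={\rm i}\pi\nu_j/h$ for all $j$, contrary to the assumption.
So the traceless part of $\tilde D$ does not vanish identically on any of these components.
Cover the real points of $\cO$ by countably many evenly covered balls with real centers.
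On each sheet over such a ball, other than $\tilde A=A$, the real $P_0$ with scalar $\tilde D$ form a null set.
Outside the union of these null sets, the only competitor with isotropic noise is $\theta$ itself.
\end{proof}

For any directed graph on $n\geq2$ nodes with all self-loops, almost every $A$ supported on the graph satisfies all the assumptions on $A$ in Theorem \ref{thm:fixed}.
To see this, let $Q_j$ be the spectral projectors of $A$.
The discriminant of $A$ and the rational function $\prod_j\trace(Q_jQ_j')$ are nonzero at a diagonal matrix with distinct entries, hence almost everywhere.
This gives distinct eigenvalues and $\bv_j'\bv_j\neq0$.
For a matrix $A$ with distinct eigenvalues, the remaining conditions hold for $a(A+bI)$ with almost every $(a,b)\in\mR^2$, and Fubini's theorem applies.
The observer does not need to know the graph.

\section{Example}\label{sec:example}

\subsection{Closed-form recovery in the short-window limit}

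When the three times merge, the data become $P,\dot P,\ddot P$ at one instant.
Let $D=\sigma^2I$, and suppose that $P^{-1}\dot P$ has distinct nonzero eigenvalues $q_j$.
Choose $U$ with $U'PU=I$ and $U'\dot PU=\diag(q_j)$. Then $\hat A=U'A(U')^{-1}$ satisfies
\[
\hat A+\hat A'+\sigma^2U'U=\diag(q_j),\qquad\hat A\,\diag(q_j)+\diag(q_j)\hat A'=U'\ddot PU .
\]
Let $V=\ddot P-\dot PP^{-1}\dot P$ be the acceleration of the path in the Fisher-Rao metric. Solving entry by entry gives
\[
\sigma^2=-\frac{\bu_j'V\bu_j}{q_j\|\bu_j\|^2},\qquad
\hat A_{jj}=\frac{q_j-\sigma^2\|\bu_j\|^2}{2},\qquad
\hat A_{jl}=\frac{\bu_j'V\bu_l+\sigma^2q_j\,\bu_j'\bu_l}{q_l-q_j}\quad(j\neq l).
\]
So the diagonal of the acceleration measures the noise, and its off-diagonal entries supply the part of $A$ that $\dot P$ leaves free.
The $n$ expressions for $\sigma^2$ must agree, which gives $n-1$ tests of the model.

\subsection{Exceptional systems}

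The null set in Theorem \ref{thm:three} cannot be removed.
If $A=aI+\Aa$, $D=\sigma^2I$ and $P_0=I$, then the entire path is independent of $\Aa$.

Positive noise is also needed.
Let $\sigma=0$, let the sampling times be multiples of $h$, and let $A$ have a simple nonreal eigenvalue with spectral projector $Q$.
Then the real matrix $A+2\pi{\rm i}(Q-\bar Q)/h$ produces the same snapshots, however many are taken.
This happens on an open set of system matrices.
In the proof of Theorem \ref{thm:three}, the loss is visible in \eqref{eq:id1}, which says nothing about $W$ when $D=0$.

\section{Discussion and conclusion}\label{sec:discussion}

For time-invariant systems with the isotropic noise used in \cite{Ning}, two covariance matrices place no constraint on the directed part of the connections, while three determine almost every system.
For $n\geq4$ and almost all times, three also determine the direction of time and the relative sampling times.
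With diagonal noise and $n\geq3$, the corresponding number is four.

The closest earlier work concerns identification from population snapshots.
Aalto and Gon\c calves \cite{Aalto} fit linear systems to evolving means and covariances, and discuss identifiability from a few snapshots in a simplified setting.
Guan et al.\ treat linear systems observed at all times \cite{Guan24} and gradient drifts \cite{Guan25}, which in the linear case have symmetric $A$.
Nonlinear drifts that are not gradients are studied in \cite{Nguyen,Autonomous}, and identification of sparse systems from one stationary covariance in \cite{Dettling}.
The general bound of Sontag \cite{Sontag}, $2r+1$ generic experiments for $r$ parameters, would require a number of snapshots of order $n^2$ here.
That restrictions on the parameters can remove aliasing in sampled time series goes back to \cite{Phillips}.
The comparison of normal spaces is borrowed from \cite{Connelly,Chiantini}, and the reduction of \eqref{eq:G} to choices of signs is classical simultaneous diagonalization.
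The new step is the pair of linear equations \eqref{eq:key}, which yields global uniqueness from the smallest number of snapshots.

Several cases remain open.
Theorem \ref{thm:three} does not decide general noise models with $d=n-1$ or $d=n$, three unlabeled snapshots with $d=n-2$, or three snapshots of a sparse system.
For completely unknown noise and $n\geq2$, we have shown that three snapshots fail and that five can suffice, but we have not settled four snapshots at irregular times.
Finally, our results are uniqueness statements. They do not provide an efficient algorithm for three widely separated snapshots, or bounds on the conditioning as $n$ grows.

\end{document}
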